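# Closed-Form Convex Hulls of Multivariate Quadratic and Conic On/Off Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an on/off constraint given by one second-order cone inequality $\|Mx+b\|\le g^\top x+h$, where $x\in\mathbb R^n$ lies in a bounded box in each of the two states. This covers every convex quadratic inequality, with no monotonicity or separability assumption. We describe the convex hull in the original variables by linear bounds and finitely many closed-form inequalities, each defined by a function that is convex and Lipschitz on the whole space. If $M$ has $r$ rows and $m\ge2$ variables of the constraint are not fixed in the off state, then $\min\{2\,m!\,(m-1)!,\ m^{3r}\}$ such inequalities suffice, each with at most $\min\{r,m\}$ square roots. The case $m=1$ contains the univariate theorem of Bestuzheva, Hijazi and Coffrin. With more inequalities, the boxes can be replaced by polytopes. Finally, for an irreducible convex quadratic that changes sign inside the on box, polynomial inequalities describe the hull if and only if every variable that occurs squared is fixed in the off state.

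**Key words.** Mixed-Integer Nonlinear Programming, On/Off constraints, Disjunctive Programming, Second-Order Cone, Perspective Relaxation

**AMS subject classifications.** 90C11, 90C25, 90C20, 52A20

## 1. Introduction.

Many Mixed-Integer Nonlinear Programs contain constraints that are enforced only when a binary variable $z$ equals one. The subject of this paper is the conic quadratic case,

$$\|Mx+b\|\le g^\top x+h,\quad\text{if } z=1, \tag{1}$$

where $x\in\mathbb R^n$, $M\in\mathbb R^{r\times n}$ and $r\ge1$. Each state comes with its own nonempty bounded box,

$$x\in B_0=[l^0,u^0]\ \text{ if } z=0,\qquad x\in B_1=[l^1,u^1]\ \text{ if } z=1.$$

Any convex quadratic constraint can be put in the form (1), with $r$ equal to one plus the rank of its Hessian, because

$$\|Ax\|^2+\beta^\top x+\gamma\le0\iff\big\|(2Ax,\ 1+\beta^\top x+\gamma)\big\|\le1-\beta^\top x-\gamma .$$

The feasible set is the union of

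$$\Gamma_0=B_0\times\{0\}\quad\text{and}\quad\Gamma_1=\{x\in B_1 \mid \|Mx+b\|\le g^\top x+h\}\times\{1\}.$$

Its tightest convex relaxation is $\operatorname{conv}(\Gamma_0\cup\Gamma_1)$. A big-M model is in general weaker, and the usual disjunctive model reaches the hull by adding a copy of $x$. We look for an exact description in $(x,z)$ alone. We require each inequality to have a closed form and to be convex by itself, so that any subfamily gives a convex relaxation.

### 1.1. Related work.

Ceria and Soares [4] described hulls of unions of convex sets with perspective functions and variable copies. Günlük and Linderoth [6] removed the copies when $B_0$ is a point. Hijazi, Bonami, Cornuéjols and Ouorou [8] did so when $B_0$ is a box and the constraint function is isotone, that is, monotone in each coordinate. Bonami et al. [3] extended this approach to further disjunctions. The starting point of the present paper is the theorem of Bestuzheva, Hijazi and Coffrin [2], which drops monotonicity for a quadratic in one variable.

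The most general framework we know is that of Vielma [11]. It generalizes the isotone formulations and splits a hull into pieces according to normal directions, an idea that we also use. Its formulations become explicit once the gauge functions of certain auxiliary sets are known. For (1), evaluating these is again a conic optimization problem. Vielma also gave a parabolic example whose hull has no description by polynomial inequalities [11, Example 9]. Other work treats disjunctions of polytopes [10], or relaxations between big-M and the hull for separable constraints [9].

Parametric programming offers another route. Enumerating active sets gives a piecewise formula for the value of a convex quadratic program [1], but each piece applies only in its own region. It does not provide a system of separately valid convex inequalities.

To our knowledge, no finite description by closed-form convex inequalities was known for a general convex quadratic on/off constraint. Theorem 8 gives one for every constraint (1), and its size is polynomial in $n$ for fixed $r$. The main step is an elimination rule that removes one linear inequality and one dimension at the cost of one square root. We use the classical light-cone model of Möbius geometry [7]. The diameter that appears in Lemma 6 is the quantity that defines Ferrand's metric [5].

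Section 2 develops the elimination rule and proves the main theorem. Section 3 treats polytopes and determines when polynomial inequalities are enough. Section 4 works out three cases, one of them from transmission switching, and Section 5 concludes.

## 2. The Convex Hull.

### 2.1. Perspective formulation.

Write $t^+=\max\{t,0\}$ and define

$$L_k(x,z)=\max\{zl^1_k,\ x_k-(1-z)u^0_k\},\qquad U_k(x,z)=\min\{zu^1_k,\ x_k-(1-z)l^0_k\}.$$

Each $L_k$ is convex and each $U_k$ is concave. For $z\in[0,1]$, the box $[L,U]$ equals $zB_1\cap(x-(1-z)B_0)$. It is nonempty exactly when

$$zl^1+(1-z)l^0\le x\le zu^1+(1-z)u^0. \tag{2}$$

The following lemma is the standard extended formulation [4].

**Lemma 1.** *A point $(x,z)$ belongs to $\operatorname{conv}(\Gamma_0\cup\Gamma_1)$ if and only if $z\in[0,1]$ and some $w\in zB_1\cap(x-(1-z)B_0)$ satisfies $\|Mw+zb\|\le g^\top w+zh$.*

*Proof.* The conditions are convex in $(x,z,w)$. They describe $\Gamma_0$ at $z=0$ and $\Gamma_1$ at $z=1$, so they hold on the hull. Conversely, if they hold with $0<z<1$, then $(x,z)$ is a convex combination of $(w/z,1)\in\Gamma_1$ and $((x-w)/(1-z),0)\in\Gamma_0$. ∎

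### 2.2. State-of-the-art formulation.

In this notation, the result that we extend reads as follows.

**Theorem 2** ([2, Theorem 4]). *Consider the on/off constraint $\alpha x^2+\beta x+\gamma\le y$ in two scalar variables, with $\alpha>0$ and $y=0$ in the off state. Let $\rho=\beta/(2\alpha)$ and $\delta=\alpha\rho^2-\gamma$. The hull is given by $z\in[0,1]$, the bounds (2), and*

$$L_x+\rho z\le\sqrt{(yz+\delta z^2)/\alpha},\qquad U_x+\rho z\ge-\sqrt{(yz+\delta z^2)/\alpha}.$$

Expanding $L_x$ and $U_x$ gives the four radical inequalities of [2]. We have restored two factors missing from the preprint statement: $\alpha$ in $\delta$, and $z$ in front of the on-state bounds. Theorem 2 is not used in our proofs and is rederived in Section 4.1.

### 2.3. Root chains.

Equip $E=\mathbb R^{r+2}$, with elements $v=(v_0,\bar v)$, with the Lorentz form

$$\langle v,v'\rangle=\bar v^\top\bar v'-v_0v_0',$$

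and let $\Lambda=\{v\mid v_0=\|\bar v\|\}$ be the light cone. Orthogonality in $E$ refers to this form. A vector $a$ is a *unit vector* if $\langle a,a\rangle=1$.

A subspace $V$ of dimension $d+2\ge2$ is *Lorentzian* if it contains a vector of negative square. The rays of $\Lambda_V=\Lambda\cap V$ then form a sphere of dimension $d$. A set of rays is *negligible* if it has measure zero in this sphere; for $d=0$ this means that it is empty. We use three standard facts.

- If $a\in V$ is nonzero and $\langle a,a\rangle\le0$, then $\langle a,\cdot\rangle$ has constant sign on $\Lambda_V$ and vanishes on at most one ray.
- If $a\in V$ is a unit vector and $d\ge1$, then $V\cap a^\perp$ is Lorentzian.
- The reflection in a vector of $V$ with positive square maps $\Lambda_V$ onto itself.

For $c<1$, define

$$\kappa_c(p,q)=\begin{cases}\dfrac{p^2}{q-cp+\sqrt{p^2-2cpq+q^2}}&\text{if } p>0\text{ and } q>0,\\[3mm] \dfrac{(p-q)^+}{1-c}&\text{otherwise.}\end{cases}$$

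Also let $N(t)=1-2ct+t^2=(1-t)^2+2t(1-c)$, which is positive on $[0,1]$.

**Lemma 3.** *For $c<1$ and all real $p,q$,*

$$\kappa_c(p,q)=\max_{0\le t\le1}\frac{2t(p-tq)}{N(t)}.$$

*Proof.* The quotient equals $0$ at $t=0$ and $(p-q)/(1-c)$ at $t=1$. Its derivative has the sign of the polynomial

$$\chi(t)=p(1-t^2)-2qt(1-ct),$$

which has degree at most two. If $pq\le0$, the quotient is monotone. If $p,q<0$, then $\chi$ changes sign once in $[0,1]$, from negative to positive. In both cases the maximum is at an endpoint.

If $p,q>0$, the maximum $K$ is positive and is attained at some $t^*\in(0,1)$. Then $t^*$ is a double root of

$$KN(t)-2t(p-tq)=(K+2q)t^2-2(cK+p)t+K .$$

Hence $cK+p>0$ and $(cK+p)^2=K(K+2q)$. Solving for $1/K$ gives

$$1/K=\big(q-cp\pm\sqrt{p^2-2cpq+q^2}\big)/p^2 .$$

The minus sign gives $1/K<0$ if $|c|<1$, and gives $c+p/K<0$ if $c\le-1$. So the plus sign holds. ∎

For unit vectors $a,a'$ with $c=\langle a,a'\rangle<1$, define $T_{a,a'}:E\to E$ by

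$$T_{a,a'}(\xi)=\xi+\kappa_c\big(\langle\xi,a\rangle,\langle\xi,a'\rangle\big)\,a'. \tag{3}$$

Let $e_0,\dots,e_{d+1}$ be an orthonormal basis of a Lorentzian subspace with $d\ge1$, where $\langle e_0,e_0\rangle=-1$ and $e_0$ has positive first coordinate. The *terminal functions* are

$$\langle\xi,e_0\rangle+\sqrt{\textstyle\sum_{k=1}^{d+1}\langle\xi,e_k\rangle^2}, \tag{4a}$$

$$\langle\xi,e_0\rangle+\sqrt{\textstyle\sum_{k=1}^{d}\langle\xi,e_k\rangle^2+(\langle\xi,e_{d+1}\rangle^+)^2}, \tag{4b}$$

$$\max\{\langle\xi,v\rangle,\langle\xi,v'\rangle\},\qquad v,v'\in\Lambda\setminus\{0\}. \tag{4c}$$

Each has the form $\max_{v\in S}\langle\xi,v\rangle$ for a compact set $S\subset\Lambda\setminus\{0\}$. In (4a), $S$ is the sphere $\{e_0+\sum_{k\ge1}\lambda_ke_k\mid\|\lambda\|=1\}$. In (4b) it is the half of this sphere where $\lambda_{d+1}\ge0$, and in (4c) it is $\{v,v'\}$.

**Definition 4.** A *root chain* is a composition $F=H\circ T_s\circ\dots\circ T_1$, $s\ge0$, of maps (3) and a terminal function $H$.

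Each map (3) contributes one square root, and $H$ contributes at most one.

### 2.4. Eliminating one inequality.

Let $V$ be Lorentzian of dimension $d+2$, let $a_1,\dots,a_m\in V$, and put

$$\Omega=\{v\in\Lambda_V\mid\langle a_k,v\rangle\ge0,\ k=1,\dots,m\}. \tag{5}$$

Our aim is to express the condition "$\langle\xi,v\rangle\le0$ on $\Omega$" by root chains. In the next two lemmas, $d\ge1$, $m\ge2$, and all $a_k$ are unit vectors.

Fix $i\ne j$ with $c=\langle a_i,a_j\rangle<1$, and write $T=T_{a_i,a_j}$. For $t\in[0,1]$, let $R_t$ be the reflection in $a_i-ta_j$, a vector of square $N(t)>0$. On $a_i^\perp$ it acts by

$$R_tv=v+\frac{2t\langle a_j,v\rangle}{N(t)}\,(a_i-ta_j). \tag{6}$$

Define

$$\Omega_{ij}=\{v\in\Lambda_V\cap a_i^\perp\mid R_tv\in\Omega\ \text{ for all } t\in[0,1]\}.$$

The first lemma shows that $\Omega_{ij}$ is again of the form (5), with one dimension and one inequality fewer.

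**Lemma 5.** *If $v\in a_i^\perp$ and $\langle a_j,v\rangle\ge0$, then*

$$\max_{0\le t\le1}\langle\xi,R_tv\rangle=\langle T(\xi),v\rangle\quad\text{for all }\xi\in E. \tag{7}$$

*Moreover,*

$$\Omega_{ij}=\{v\in\Lambda_V\cap a_i^\perp\mid\langle a_j,v\rangle\ge0,\ \ \langle-T(-a_k),v\rangle\ge0\ \ \forall k\ne i,j\}. \tag{8}$$

*Proof.* Identity (7) follows from (6) and Lemma 3. Since $R_0v=v$, every $v\in\Omega_{ij}$ satisfies $\langle a_j,v\rangle\ge0$. Under this condition, (6) gives

$$\langle a_i,R_tv\rangle=\frac{2t(1-ct)}{N(t)}\langle a_j,v\rangle\ge0,\qquad\langle a_j,R_tv\rangle=\frac{1-t^2}{N(t)}\langle a_j,v\rangle\ge0.$$

For the other indices, (7) with $\xi=-a_k$ gives $\min_t\langle a_k,R_tv\rangle=\langle-T(-a_k),v\rangle$. ∎

The second lemma is the key step. It says that the arcs $t\mapsto R_tv$ that stay in $\Omega$ reach every strictly feasible ray.

**Lemma 6.** *Suppose that no inequality in (5) is implied on $\Lambda_V$ by a single other one. Let $\omega\in\Lambda_V$ satisfy $\langle a_k,\omega\rangle>0$ for all $k$. Then there are $i<j$ with $\langle a_i,a_j\rangle<1$, a point $v\in\Omega_{ij}$ and $t\in[0,1]$ such that $R_tv$ is a positive multiple of $\omega$.*

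*Proof.* We send $\omega$ to infinity by a stereographic projection. Choose $o\in\Lambda_V$ with $\langle o,\omega\rangle=-1$. The form is positive definite on $W=V\cap\{o,\omega\}^\perp$, and we denote its norm by $|\cdot|$. Every ray of $\Lambda_V$ other than that of $\omega$ contains exactly one point

$$\Theta(X)=o+X+\tfrac12|X|^2\omega,\qquad X\in W.$$

These points satisfy $\langle\Theta(X),\Theta(Y)\rangle=-\frac12|X-Y|^2$ and $\langle\Theta(X),\omega\rangle=-1$.

Put $\rho_k=1/\langle a_k,\omega\rangle$. Decomposing $a_k$ along $o$, $W$ and $\omega$, and using $\langle a_k,a_k\rangle=1$, we find $C_k\in W$ with

$$a_k=-\frac1{\rho_k}\Big(\Theta(C_k)-\tfrac12\rho_k^2\,\omega\Big). \tag{9}$$

It follows that

$$\langle a_k,\Theta(X)\rangle=\frac{|X-C_k|^2-\rho_k^2}{2\rho_k},\qquad\langle a_k,a_l\rangle=\frac{\rho_k^2+\rho_l^2-|C_k-C_l|^2}{2\rho_k\rho_l}. \tag{10}$$

Thus the $k$th inequality excludes exactly the open ball with center $C_k$ and radius $\rho_k$. By assumption none of these balls contains another, so $|C_k-C_l|>|\rho_k-\rho_l|$ for $k\ne l$.

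*Choice of the pair.* Take $i<j$ maximizing

$$D=|C_i-C_j|+\rho_i+\rho_j .$$

Then $D>2\rho_k$ for every $k$, and $c=\langle a_i,a_j\rangle<1$ by (10). Let $\eta=(C_j-C_i)/|C_j-C_i|$ and $X_0=C_i-\rho_i\eta$. The point $X_0$ lies on the $i$th sphere and $X_0+D\eta$ lies on the $j$th.

By maximality of $D$, every point of any of the open balls is at distance less than $D$ from both $X_0$ and $X_0+D\eta$. Therefore

$$\Theta(X_0+\tau\eta)\in\Omega\qquad\text{whenever }\tau\le0\text{ or }\tau\ge D. \tag{11}$$

*Identification of the arc.* Let $v=\Theta(X_0)$ and $\hat\eta=\eta+\langle X_0,\eta\rangle\omega$, so that

$$\Theta(X_0+\tau\eta)=v+\tau\hat\eta+\tfrac12\tau^2\omega .$$

Set $\mu=D/\rho_j-1>1$ and $\delta=\rho_j(\mu^2-1)/2>0$. Since $C_i=X_0+\rho_i\eta$ and $C_j=X_0+\mu\rho_j\eta$, equations (9) and (10) give

$$a_i=-\frac{v}{\rho_i}-\hat\eta,\qquad a_j=-\frac v{\rho_j}-\mu\hat\eta-\delta\omega,$$

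$$\langle a_i,v\rangle=0,\qquad\langle a_j,v\rangle=\delta,\qquad c=\mu-\frac\delta{\rho_i}.$$

Substituting in (6) yields

$$N(t)\,R_tv=(\mu t-1)^2\,v+2\delta t(\mu t-1)\,\hat\eta+2\delta^2t^2\,\omega .$$

At $t=1/\mu\in(0,1)$, this is a positive multiple of $\omega$, which lies in $\Omega$. For any other $t\in[0,1]$, it equals $(\mu t-1)^2\,\Theta(X_0+\tau\eta)$ with $\tau=2\delta t/(\mu t-1)$. If $t<1/\mu$, then $\tau\le0$. If $t>1/\mu$, then $\tau\ge2\delta/(\mu-1)=D$. By (11), the whole arc lies in $\Omega$, so $v\in\Omega_{ij}$. ∎

These lemmas lead to a recursive procedure.

**Elimination procedure.** The input is a system (5) and the output is a family of root chains.

1. If $d=0$, then $\Omega$ has at most two rays. Return (4c) for generators of these rays, or nothing if there is no ray.
2. Otherwise, delete redundant inequalities one at a time. Continue at least until none holds on all of $\Lambda_V$ and none is implied by a single other one.
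3. If a remaining vector has $\langle a_k,a_k\rangle\le0$, return nothing. Otherwise scale the remaining vectors to unit vectors.
4. If no inequality remains, return (4a) for a basis of $V$. If only one remains, return (4b) with its vector as $e_{d+1}$.
5. Otherwise, for each $i<j$ with $\langle a_i,a_j\rangle<1$, project the vectors in (8) orthogonally onto $V\cap a_i^\perp$ and run the procedure there. For every chain $F'$ obtained, return $F'\circ T_{a_i,a_j}$.

Let $\nu(d,m)=1$ if $d=0$ or $m\le1$, and let $\nu(d,m)=\binom m2\,\nu(d-1,m-1)$ otherwise. This function is nondecreasing in $m$.

**Proposition 7.** *The procedure returns at most $\nu(d,m)$ root chains, each with at most $\min\{d,\max\{m,1\}\}$ square roots. For each returned chain $F$ there is a compact set $S_F\subset\Omega\setminus\{0\}$ such that*

$$F(\xi)=\max_{v\in S_F}\langle\xi,v\rangle\qquad\text{for all }\xi\in E.$$

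*The rays that meet the sets $S_F$ cover $\Omega$ up to a negligible set.*

*Proof.* We use induction on $d$. In Steps 1 and 4 the cover is exact, and Step 2 does not change $\Omega$. If the procedure stops in Step 3, then $\Omega$ has at most one ray, which is negligible because $d\ge1$.

In Step 5, let $F=F'\circ T_{a_i,a_j}$ and set

$$S_F=\{R_tv\mid v\in S_{F'},\ t\in[0,1]\}.$$

This set is compact. It lies in $\Omega\setminus\{0\}$ because $S_{F'}\subset\Omega_{ij}\setminus\{0\}$, and (7) gives the formula for $F$. There are at most $\binom m2$ recursive calls, each with parameter $d-1$ and at most $m-1$ inequalities. Each composition adds one square root. This proves both counts.

It remains to check the cover. The rays on which some $\langle a_k,\cdot\rangle$ vanishes form a negligible set. By Lemma 6, every other ray of $\Omega$ is spanned by some $R_tv$ with $v\in\Omega_{ij}$. By induction, the uncovered rays of $\Omega_{ij}$ form a negligible subset $Z$ of a $(d-1)$-sphere. The map sending the ray of $v$ and the number $t$ to the ray of $R_tv$ is smooth between manifolds of dimension $d$. Hence the image of the null set $Z\times[0,1]$ is negligible. ∎

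### 2.5. Convex hull of a conic on/off constraint.

We return to (1). With $M_k$ denoting the $k$th column of $M$, define the following vectors of $E$:

$$a_0=(h,b,0),\qquad a_k=(g_k,M_k,0),\qquad\xi(w,z)=za_0+\sum_{k=1}^nw_ka_k .$$

Let $J=\{k\in\{1,\dots,n\}\mid l^0_k<u^0_k,\ a_k\ne0\}$ and $m=|J|$. These are the variables of the constraint that are not fixed in the off state.

Let $\mathcal C$ be the set of sign vectors $\sigma\in\{\pm1\}^J$ for which some $v\in\Lambda$ has $\sigma_k\langle a_k,v\rangle>0$ for all $k\in J$. For $\sigma\in\mathcal C$, let $\mathcal F_\sigma$ be the output of the elimination procedure for

$$\Omega_\sigma=\{v\in\Lambda\mid\sigma_k\langle a_k,v\rangle\ge0\ \ \forall k\in J\},$$

and put

$$w^\sigma_k(x,z)=\begin{cases}L_k(x,z)&\text{if }k\in J,\ \sigma_k=1,\\ U_k(x,z)&\text{if }k\in J,\ \sigma_k=-1,\\ x_k-(1-z)l^0_k&\text{if }k\notin J.\end{cases}$$

We can now state the main result.

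**Theorem 8.** *For every constraint (1) and all nonempty bounded boxes $B_0,B_1$,*

$$\operatorname{conv}(\Gamma_0\cup\Gamma_1)=\left\{(x,z)\in\mathbb R^n\times[0,1]\ \middle|\ \begin{array}{l}F\big(\xi(w^\sigma(x,z),z)\big)\le0\quad\forall\sigma\in\mathcal C,\ F\in\mathcal F_\sigma,\\[1mm] zl^1+(1-z)l^0\le x\le zu^1+(1-z)u^0\end{array}\right\}.$$

*Each function $(x,z)\mapsto F(\xi(w^\sigma(x,z),z))$ is convex and Lipschitz on $\mathbb R^{n+1}$.*

*If $m\ge1$, there are at most $2\,m!\,(m-1)!$ of these functions, each with at most $\min\{r,m\}$ square roots. If $m\ge2$, their number is also at most $m^{3r}$. If $m=0$, there is a single function.*

*Proof.* Fix $z\in[0,1]$ and $x$ satisfying (2). For $v=(1,\lambda,\lambda')\in\Lambda$, with $\lambda\in\mathbb R^r$ and $\lambda'\in\mathbb R$,

$$\langle\xi(w,z),v\rangle=\lambda^\top(Mw+zb)-g^\top w-zh .$$

Because of the extra coordinate $\lambda'$, the vector $\lambda$ ranges over the whole unit ball. By Lemma 1, $(x,z)$ is in the hull exactly when the minimum over $w\in[L,U]$ of the maximum over $\lambda$ of this expression is nonpositive. The expression is affine in each of $w$ and $\lambda$, and both domains are compact and convex. By the minimax theorem, the condition is equivalent to

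$$\psi(v):=\min_{w\in[L,U]}\langle\xi(w,z),v\rangle\le0\qquad\forall v\in\Lambda. \tag{12}$$

The minimum in (12) is taken coordinate by coordinate. If $k\notin J$, then either $a_k=0$ or $L_k=U_k=x_k-(1-z)l_k^0$. Hence

$$\psi(v)=\langle\xi(w^\sigma,z),v\rangle\quad\text{on }\Omega_\sigma .$$

By Proposition 7, the inequality attached to $F\in\mathcal F_\sigma$ therefore says precisely that $\psi\le0$ on $S_F$.

The sets $\Omega_\sigma$, $\sigma\in\mathcal C$, cover $\Lambda$ up to a negligible set, and hence so do the rays through the sets $S_F$. Since $\psi$ is continuous and positively homogeneous, the listed inequalities are equivalent to (12). This proves the description.

For $v\in S_F\subset\Omega_\sigma$, consider

$$\langle\xi(w^\sigma,z),v\rangle=z\langle a_0,v\rangle+\sum_k\langle a_k,v\rangle\,w_k^\sigma(x,z).$$

Here the convex functions $L_k$ have nonnegative coefficients, the concave functions $U_k$ have nonpositive coefficients, and all other terms are affine. This function is thus convex on $\mathbb R^{n+1}$, with a Lipschitz constant that is uniform over the compact set $S_F$. Both properties pass to the maximum over $v\in S_F$.

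Finally, Proposition 7 with $d=r$ bounds the number of square roots and gives $|\mathcal F_\sigma|\le\nu(r,m)$. For $m\ge1$,

$$|\mathcal C|\,\nu(r,m)\le2^m\prod_{k=2}^m\binom k2=2\,m!\,(m-1)! .$$

The elements of $\mathcal C$ are strict sign patterns of the $m$ affine functions $\lambda^\top M_k-g_k$ on $\mathbb R^r$, so

$$|\mathcal C|\le\sum_{k\le r}\binom mk\le(m+1)^r .$$

For $m\ge2$ we also have $\nu(r,m)\le\binom m2^r$, and the product of these two bounds is at most $m^{3r}$. For $m=0$, the procedure returns (4a). ∎

The chains depend only on $M$, $g$ and $J$. They can therefore be reused when bounds are tightened, provided $J$ does not change. Given its coefficients, each inequality is evaluated with $O(r(n+r))$ arithmetic operations, comparisons and square roots.

## 3. Extensions and Limits.

### 3.1. Polytopes in place of boxes.

Replace $B_0,B_1$ by nonempty polytopes $P_s=\{x\mid G^sx\ge f^s\}$, $s=0,1$, with $\ell$ inequalities in total. Write the system

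$$G^1w\ge zf^1,\qquad G^0(x-w)\ge(1-z)f^0$$

as $Gw\ge f(x,z)$, where $f$ is affine. For $z\in[0,1]$, it is solvable exactly when $(x,z)$ lies in the polytope

$$\Pi=\operatorname{conv}\big((P_0\times\{0\})\cup(P_1\times\{1\})\big).$$

For each set $I$ of $n$ linearly independent rows of $G$, let $w^I(x,z)=G_I^{-1}f_I(x,z)$. Let $\mathcal F_I$ be the output of the elimination procedure for

$$\Omega_I=\big\{v\in\Lambda\ \big|\ G_I^{-\top}\big(\langle a_k,v\rangle\big)_{k=1}^n\ge0\big\}.$$

**Theorem 9.** *In this setting,*

$$\operatorname{conv}(\Gamma_0\cup\Gamma_1)=\{(x,z)\in\Pi\mid F(\xi(w^I(x,z),z))\le0\ \ \forall I,\ \forall F\in\mathcal F_I\}.$$

*Besides the linear inequalities of $\Pi$, there are at most $\binom\ell n\nu(r,n)$ inequalities. Each is defined by a convex Lipschitz function with at most $\min\{r,n\}$ square roots.*

*Proof.* Fix $(x,z)\in\Pi$. Lemma 1 and the minimax argument apply unchanged. They give (12), with the minimum now taken over $Gw\ge f(x,z)$.

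The condition $v\in\Omega_I$ says that $I$ is a dual feasible basis of this linear program. By weak duality, $\langle\xi(w^I,z),v\rangle\le\psi(v)$ on $\Omega_I$, so the inequalities are valid. By strong duality, every $v\in\Lambda$ lies in some $\Omega_I$ for which equality holds. By Proposition 7, the inequalities therefore force $\psi\le0$ outside a negligible set, and then everywhere by continuity.

Each function is the support function of a compact set composed with an affine map, so it is convex and Lipschitz. The counts follow from Proposition 7. ∎

### 3.2. When polynomial inequalities suffice.

We return to boxes. The next result shows that non-polynomial inequalities are unavoidable in general. It extends the example of [11] to a characterization. Its "if" part is an instance of the approach of [8].

**Proposition 10.** *Consider the on/off constraint $q(x)=x^\top Qx+\beta^\top x+\gamma\le0$ with $Q\succeq0$. Assume that $q$ is irreducible over $\mathbb R$ and takes both signs in the interior of $B_1$. The hull is the solution set of finitely many non-strict polynomial inequalities in $(x,z)$ if and only if $Q_{kk}=0$ for every $k$ with $l_k^0<u_k^0$.*

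*Proof.* Suppose that the condition holds. The corresponding rows and columns of $Q$ then vanish. With $\bar w=x-(1-z)l^0$, Lemma 1 shows that the hull is given by $z\in[0,1]$, (2), and

$$\bar w^\top Q\bar w+z\Big(\sum_{\beta_k\ge0}\beta_kL_k+\sum_{\beta_k<0}\beta_kU_k+\gamma z\Big)\le0 .$$

The bracket is a maximum of finitely many affine functions, so this is a finite polynomial system.

Now suppose that $Q_{kk}>0$ and $l_k^0<u_k^0$ for some $k$. Since $q$ is convex and takes negative values, $\{q=0\}$ is a smooth hypersurface. A polynomial not divisible by the irreducible $q$ meets it in dimension at most $n-2$, and so is nonzero on a dense subset of it.

Choose a zero $\bar x$ of $q$ in the interior of $B_1$ at which no nonzero partial derivative of $q$ vanishes. After reversing the sign of $x_k$ if necessary, we have $s=\partial_kq(\bar x)/Q_{kk}>0$. Let $y$ be a vertex of $B_0$ maximizing $\nabla q(\bar x)^\top y$. Then $y_k=u_k^0$, and $y$ remains a maximizer when $\bar x$ is moved slightly.

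Choose $\tau\ge s/(u_k^0-l_k^0)$, and put

$$K_1=\{x\in B_1\mid q(x)\le0\},\qquad K=K_1+\tau(B_0-y)\supseteq K_1 .$$

Up to scaling and translation, $K$ is the slice of the hull at $z=1/(1+\tau)$. It has two properties.

- Every zero $x'$ of $q$ near $\bar x$ maximizes $\nabla q(x')^\top x$ over $K$, and so lies on the boundary of $K$.
- Let $\mathbf 1_k$ be the $k$th coordinate vector. Then $\hat x=\bar x-s\mathbf 1_k$ is a zero of $q$ in the interior of $K$. Indeed, for small $\varepsilon>0$, the point $\bar x-\varepsilon\mathbf 1_k$ is interior to $K_1$, and $-(s-\varepsilon)\mathbf 1_k\in\tau(B_0-y)$.

If the hull had a polynomial description, we could write $K=\{x\mid p_i(x)\ge0\ \forall i\}$ with finitely many nonzero polynomials $p_i=q^{n_i}\tilde p_i$, where $q$ does not divide $\tilde p_i$. Take a zero $x'$ of $q$ near $\bar x$ at which no $\tilde p_i$ vanishes.

Suppose that all $n_i$ are even. Points of $K_1$ with $q<0$ accumulate at $x'$, so every $\tilde p_i$ is positive near $x'$. Then $x'$ is interior to $K$, contradicting the first property. Hence some $n_i$ is odd.

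By the second property, $q$ has a zero in the interior of $K$ at which this $\tilde p_i$ is nonzero. The polynomial $p_i$ changes sign there, which is a contradiction. ∎

In particular, when the condition fails, the hull has no second-order cone or linear matrix inequality description without auxiliary variables.

## 4. Examples and an Application to Transmission Switching.

### 4.1. One variable.

In the setting of Theorem 2, assume that $x$ is not fixed in the off state, so that $m=1$. The constraint can be written as

$$\|(2\sqrt\alpha\,(x+\rho),\ y+\delta-1)\|\le y+\delta+1 .$$

For both signs the procedure stops in Step 4. With $Y=y+\delta z$, Theorem 8 gives

$$\sqrt{(Y-z)^2+4\alpha\big((L_x+\rho z)^+\big)^2}\le Y+z,$$

$$\sqrt{(Y-z)^2+4\alpha\big((-U_x-\rho z)^+\big)^2}\le Y+z .$$

Under the bounds, these are equivalent to the inequalities of Theorem 2. Unlike the radical $\sqrt{Yz}$, the functions here are defined and Lipschitz everywhere.

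### 4.2. A non-separable quadratic.

Consider $x_1^2+2\gamma x_1x_2+x_2^2\le y$ with $|\gamma|<1$. In the off state, let $y=0$ and let $x_1,x_2$ range over nontrivial intervals. Choose Euclidean unit vectors $n_1,n_2\in\mathbb R^2$ with $n_1^\top n_2=\gamma$. The constraint becomes

$$\|(x_1n_1+x_2n_2,\ (y-1)/2)\|\le(y+1)/2 .$$

For $\sigma\in\{\pm1\}^2$, put $c=\sigma_1\sigma_2\gamma$ and $s_k=\sigma_kw_k^\sigma$. One elimination step followed by (4b) gives

$$\sqrt{\frac{(y-z)^2}4+(1-\gamma^2)\Big(\big[s_2+\kappa_c(s_1+cs_2,\ s_2+cs_1)\big]^+\Big)^2}\le\frac{y+z}2 .$$

These four convex inequalities, together with $z\in[0,1]$ and (2), describe the hull.

### 4.3. Current limits on switchable lines.

The application in [2] is Optimal Transmission Switching. In rectangular voltage coordinates, the current limit at one end of a switchable line is

$$|Y_1V_1+Y_2V_2|\le I^u,\quad\text{if } z=1,$$

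where $Y_1,Y_2$ are complex constants. The real and imaginary parts of the bus voltages $V_1,V_2$ lie in boxes in both states. This is (1) with $n=4$, $r=2$ and $g=0$, and in general it is neither isotone nor separable.

The sign conditions cut the $\lambda$-plane by at most four lines through the origin. This gives at most eight sectors, each defined by at most two inequalities, and each sector yields one chain. Hence at most eight convex inequalities, together with the bounds, give the exact hull of this limit over the voltage boxes.

## 5. Conclusion.

The hull of a single convex quadratic or second-order cone on/off constraint, over bounded boxes or polytopes, has a finite description by closed-form convex inequalities in the original variables. For boxes, the size of the description is polynomial when the rank of the constraint is fixed.

When $r$ and $m$ both grow, our family can be very large, whereas the extended formulation of Lemma 1 stays small. We do not claim that the counts in Theorem 8 are optimal, and we have not tested the inequalities computationally. It remains open whether polynomially many closed-form convex inequalities suffice for arbitrary rank.
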